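# The Shannon Limit of Energy-Neutral Source-Channel Coding with Finite Memory for Successively Refinable Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an energy-harvesting sensor with a battery of size $B$ and a memory of $A$ nats per source sample, with many samples per time slot and no delay constraint. Existing bounds assume that each block of samples is compressed once and then queued. We allow arbitrary codes, requiring only that the energy allocations not depend on the sample values. For successively refinable sources we find the minimum distortion exactly, for all $A$ and $B$, every energy policy, and every sequence of source, channel and harvesting states. It is given by an integral of overflow rates of uncontrolled queues. One causal code attains it, so once the energy allocations are given, knowledge of the future does not help. For finite-alphabet sources with unique optimal test channels, refinability is also necessary for this conclusion.

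We then optimize the energy policy for Markov states, assuming that energy is spent on transmission only and that smoothness and nondegeneracy conditions hold. For refinable sources and $B$ fixed or growing as $o(A)$, the memory adds distortion $(\Gamma+o(1))/A^2$ with an explicit $\Gamma$. Every compress-once policy adds asymptotically at least six times as much.

## I. Introduction

A sensor that lives on harvested energy smooths its supply with a battery and its traffic with a memory. A basic design question is how much distortion these finite buffers cost. Castiglione and Matz [1], building on [2] and on Tse's analysis of buffered compression [3], bounded this cost from below by a multiple of $A^{-2}+B^{-2}$. They also gave a policy that meets the bound up to squared logarithms. Related scaling laws appear in [4].

The bounds of [1] concern one architecture, which we call *compress-once*. The rate of a block is fixed when the block is observed, and the resulting bits wait in a queue. A memory, however, can hold any function of the past and can be rewritten at any time. It is therefore natural to ask what the best *code* can achieve, at a given finite size, and how much it loses by not knowing the future.

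In this paper we answer these questions for successively refinable sources, in the limit of many samples per slot and with energy allocations that do not depend on the samples. This class includes the noisy Gaussian source used in [1].

- We give a lower bound that holds for all codes on each individual state sequence (Proposition 1). For refinable sources, one causal code attains it on every sequence (Proposition 2). No Markov assumption is needed, and the only control problem left is the allocation of energy.
- For finite-alphabet sources with unique optimal test channels, this property characterizes refinability (Proposition 3).
- For Markov states, transmission-only energy use and the regularity conditions of Section III-D, we also optimize over energy policies (Proposition 4). When $B=o(A)$ we obtain the exact leading cost of the memory, and compress-once policies pay at least six times that cost. They remain suboptimal at order $A^{-2}$ when $B$ is a small enough multiple of $A$.

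Section IV solves an example in closed form. There the distortion ratio between the two architectures is unbounded.

Several ingredients come from earlier work. Rate allocation under energy and buffer constraints with a known future is studied in [5]. For packets with values and no ordering constraint, the optimality of sending the best and discarding the worst is folklore in buffer management (see [6] for that literature). Buffer-constrained truncation of embedded bit streams is used in video coding [7]. Successive refinement is due to Koshelev, Equitz and Cover, and Rimoldi [8]–[10].

The factor six has a known Brownian counterpart. It is the ratio between the energies of the best Markovian pursuit of a Wiener process [11] and of the taut string, which anticipates the path [12]. Our integration over levels parallels [12], and our tangent test function is the pursuit drift of [11]. What is new, to our knowledge, is the coding theorem, the role of refinability in it, and the fact that a causal sensor attains the constant of the anticipating problem.

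## II. System Model

Time is divided into slots $k=1,\dots,n$, each with $M$ source samples. Rates are in nats per source sample. The state $\omega_k=(Q_k,H_k,E_{\mathrm h,k})$ collects the source state, the channel state and the harvested energy. It lies in a finite set, and its law is arbitrary unless stated otherwise. In slot $k$ the sensor knows $\omega^k=(\omega_1,\dots,\omega_k)$. The receiver knows $\omega^n$.

*Energy buffer.* The sensor spends $E_{\mathrm s,k}\ge0$ on acquiring the source and $E_{\mathrm t,k}\in[0,E_{\max}]$ on transmission. The battery level obeys

$$E_{\mathrm s,k}+E_{\mathrm t,k}\le E_k,\qquad E_{k+1}=\min\{B,\;E_k-E_{\mathrm s,k}-E_{\mathrm t,k}+E_{\mathrm h,k}\}.$$

An *energy policy* $\pi$ chooses both allocations as functions of $\omega^k$. As in [1], it does not see the sample values.

*Source.* Given the states, the blocks $U_1,\dots,U_n$ are independent. Block $U_k$ has $M$ i.i.d. samples, whose law and distortion measure are determined by $(Q_k,E_{\mathrm s,k})$. We allow two kinds of source:

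- finite source and reconstruction alphabets, with distortion in $[0,D_{\max}]$;
- Gaussian samples, with squared error plus a constant, which covers a Gaussian signal observed in Gaussian noise.

The distortion-rate function $D_k(R)\le D_{\max}$ is continuous, convex and non-increasing.

*Transmitter.* Each slot has $\lfloor\nu M\rfloor$ uses of a discrete memoryless or additive Gaussian channel determined by $H_k$, where $\nu$ is fixed. The input cost per use is at most $E_{\mathrm t,k}$, averaged over the slot. The capacity per source sample is $g_k=g(H_k,E_{\mathrm t,k})$.

*Data buffer.* All that the sensor retains about the samples between slots is a variable $S_k$ with at most $e^{MA}$ values, where $S_1$ is constant. A *code* makes the channel input of slot $k$ a function of $(S_k,\omega^k)$, and makes $S_{k+1}$ a function of $(S_k,U_k,\omega^k)$. The timing is that of [1]. As there, neither computation within a slot nor the record of past states is charged to the memory.

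The receiver reconstructs all blocks after slot $n$. To remove an end effect, we also let it read $S_{n+1}$. For our code this changes the average distortion by $O(\sqrt{A/n})$.

## III. Problem Statement and Main Results

### A. Problem Statement

The distortion of a code is its expected per-sample distortion, averaged over the $n$ blocks. Take the infimum over $M$, energy policies and codes, and then the upper limit as $n\to\infty$. We call the result $\bar D^{\min}(A,B)$.

A compress-once policy chooses, along with the energies, a rate $R_k\ge0$ as a function of $\omega^k$. It must keep

$$X_{k+1}=[X_k-g_k]^++R_k\le A,\qquad X_1=0,$$

and it incurs distortion $D_k(R_k)$. The corresponding optimum is $\bar D^{\rm once}(A,B)$. This class contains the policies of [1] with ideal source coders, since a block lost to overflow can be given rate zero.

All proofs are in the Appendix.

### B. Lower bound on the achievable distortion

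For $\theta>0$, let $r_k(\theta)$ be the length of the interval $\{R\ge0:-D_k'(R)>\theta\}$, with $D_k'$ the right derivative. It is the number of nats of block $k$ that are each worth more than $\theta$.

**Definition 1.** The *queue at level $\theta$* starts from $X_1^\theta=0$ and evolves as

$$X^\theta_{k+1}=\min\{A,\;[X^\theta_k-g_k]^++r_k(\theta)\}.\tag{1}$$

Its overflow is $O_k^\theta=\big[[X_k^\theta-g_k]^++r_k(\theta)-A\big]^+$, and its wasted capacity is $W_k^\theta=[g_k-X_k^\theta]^+$. We set

$$\Phi_n=\frac1n\sum_{k=1}^n\Big(D_k(\infty)+\int_0^\infty O_k^\theta\,d\theta\Big).\tag{2}$$

**Proposition 1.** *Fix a state sequence and feasible energy allocations. For every $M$, every code has distortion at least $\Phi_n$ on that sequence. This remains true if the code is designed with knowledge of the whole sequence, is randomized, and has noiseless feedback of all past channel outputs.*

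### C. Distortion achievable with finite buffer size

A source is *successively refinable* if, for all $0<R_1<\dots<R_\ell$, there are reconstructions $V_1,\dots,V_\ell$ of a sample $U$ with

$$I(U;V_1,\dots,V_j)\le R_j,\qquad \mathbb E\,d(U,V_j)=D(R_j)\qquad(1\le j\le\ell).$$

By the successive refinement coding theorem [8]–[10], applied on ever finer grids of rates, such a source has *embedded codes*. These map a block to a string whose first $MR$ nats give distortion $D(R)+o(1)$ as $M\to\infty$, for all $R\le A$ at once. Gaussian sources with squared error and finite-alphabet sources with Hamming distortion are refinable [9].

**Definition 2.** Call position $\rho\in[0,A)$ in the embedded string of block $k$ a *layer*, with value $-D_k'(\rho)$. Rank layers by decreasing value, breaking ties by smaller $k$ and then by smaller $\rho$. In slot $k$ the *push-out code* performs two steps.

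1. It transmits, and removes from memory, the highest-ranked stored layers, up to total width $g_k$.
2. It adds the layers of block $k$ and keeps only the highest-ranked layers, of total width $A$.

These rules do not use the statistics of the states.

**Proposition 2.** *Suppose that all sources that can occur are successively refinable. For every $A$, $B$, $n$, energy policy and state sequence, the distortion of the push-out code tends to $\Phi_n$ as $M\to\infty$. Consequently*

$$\bar D^{\min}(A,B)=\limsup_{n\to\infty}\;\inf_\pi\;\mathbb E^\pi[\Phi_n].\tag{3}$$

Thus separate source and channel codes are optimal at every memory size, provided that stored layers can be reordered and discarded. A forecast can help only through the energy allocations. For a radio with a fixed energy cost per nat, a known amount of extra memory replaces that benefit too.

**Corollary 1.** *Suppose that the sources are refinable, energy is spent on transmission only, and $g(h,e)=\gamma\min\{e,c(h)\}$ with $c(h)\le E_{\max}$. Let a sensor with battery $B$ and memory $A+\gamma B$ spend $\min\{E_k,c(H_k)\}$ in each slot and use the push-out code. As $M\to\infty$, its distortion on every state sequence is at most that of any sensor with battery $B$ and memory $A$. This holds even if the other sensor chooses both its energies and its code knowing the whole sequence.*

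Refinability cannot be dropped from Proposition 2.

**Proposition 3.** *Consider a single finite-alphabet source such that, for each $\theta>0$, exactly one test channel minimizes $\mathbb E\,d(U,V)+\theta I(U;V)$. Let the link be noiseless and need no energy, with capacities $g_k$ i.i.d. uniform on $\{g_0,A\}$. Then (3) holds for all $0\le g_0<A$ if and only if the source is successively refinable.*

### D. Scaling with battery and memory size

We now optimize the energy policy for large $A$. The first assumption is the following.

**(A1)** The states form a stationary irreducible Markov chain. Energy is spent on transmission only, so $D_k=D_{Q_k}$ and $r_k=r_{Q_k}$. The peak $E_{\max}$ is finite. Each $g(h,\cdot)$ is continuously differentiable, strictly concave and non-decreasing, with $g(h,0)=0$ and derivative at most $L$.

Let $C_B$ be the largest long-run mean of $g_k$ with battery $B$. It is attained by a stationary policy $e_B(E_k,\omega_k)$, constructed in Lemma 2. The reference distortion for unlimited memory is

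$$\bar D_B=\min\{\mathbb E\,D_Q(R_Q):\ \mathbb E\,R_Q\le C_B\}.$$

**(A2)** As $A\to\infty$, one of two cases holds.

*(i) Fixed battery.* $B$ is fixed, and the chain $(E_k,\omega_k)$ has a unique invariant law under $e_B$. This is so, for example, if one harvest can fill the battery. Put

$$\tau=0,\qquad C=C_B,\qquad \xi_k=g(H_k,e_B(E_k,\omega_k)).$$

*(ii) Growing battery.* $B\to\infty$ and $LB/A\to\tau\in[0,\infty)$. The water-filling allocation $e^\circ(\cdot)\in[0,E_{\max}]$, which maximizes $\mathbb E\,g(H,e(H))$ subject to $\mathbb E\,e(H)=\mathbb E\,E_{\mathrm h}$, satisfies $0<e^\circ(h_0)<E_{\max}$ for some $h_0$. Let $\gamma$ be the derivative of $g(h_0,\cdot)$ at that point, and put

$$\xi_k=g(H_k,e^\circ(H_k))+\gamma\,(E_{\mathrm h,k}-e^\circ(H_k)),\qquad C=C_\infty=\mathbb E\,\xi_k .$$

**(A3)** Write $\bar r(\theta)=\mathbb E\,r_Q(\theta)$. There is $\theta^\circ>0$ with $\bar r(\theta^\circ)=C$, near which each $r_q$ is continuously differentiable. Moreover, in the stationary regime,

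$$\kappa=-\bar r'(\theta^\circ)>0,\qquad \sigma^2=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^n\big(r_{Q_k}(\theta^\circ)-\xi_k\big)>0 .$$

**Proposition 4.** *Assume (A1)–(A3), and let $\Gamma=\pi^2\sigma^4/(12\kappa)$. Whether or not the sources are refinable,*

$$\liminf_{A\to\infty}A^2(\bar D^{\min}-\bar D_B)\ge\frac{\Gamma}{(1+\tau)^2},\qquad \liminf_{A\to\infty}A^2(\bar D^{\rm once}-\bar D_B)\ge\frac{6\,\Gamma}{(1+\tau)^2}.\tag{4}$$

*If they are refinable and $\tau<1$, then the push-out code with energy policy $e_B$ gives*

$$\limsup_{A\to\infty}A^2(\bar D^{\min}-\bar D_B)\le\frac{\Gamma}{(1-\tau)^2}.\tag{5}$$

For refinable sources and $\tau=0$, the bounds meet:

$$\bar D^{\min}(A,B)=\bar D_B+\frac{\pi^2\sigma^4}{12\,\kappa A^2}+o(A^{-2}).$$

An energy policy that never looks at the memory is then optimal to this order. With a fixed battery, a compress-once sensor needs asymptotically at least $\sqrt6$ times the memory to do as well. The two architectures remain separated at order $A^{-2}$ for all $\tau<(\sqrt6-1)/(\sqrt6+1)\approx0.42$.

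Informally, the right rate for a block depends on about $A^2$ future slots, but only through a correction of order $1/A$. The push-out code sends the valuable layers promptly. It fills the memory with thin marginal layers from about $A^2$ blocks, and so postpones each decision until the relevant future has been seen.

## IV. Numerical Results

Consider a unit-variance Gaussian source, so that $D(R)=e^{-2R}$. In each slot, independently with probability $p$, a passing collector powers the link and $g_k=A$. Otherwise $g_k=0$.

The $m$ blocks observed between two visits share $A$ nats, and the push-out code gives each of them $A/m$. A compress-once policy must fix the rate of the $j$th block without knowing $m$. Hence, for every $A$,

$$\bar D^{\min}=p^2\sum_{m\ge1}m(1-p)^{m-1}e^{-2A/m},\qquad \bar D^{\rm once}=\min_{\sum_jR_j\le A}\ \sum_{j\ge1}p(1-p)^{j-1}e^{-2R_j}.$$

Let $p\to0$ with $a=pA$ fixed. The optimal compress-once rate at $j=t/p$ tends to $[\sqrt a-t/2]^+$. The two distortions tend to

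$$\int_0^\infty te^{-t-2a/t}dt=4aK_2(2\sqrt{2a})\qquad\text{and}\qquad(1+2\sqrt a)\,e^{-2\sqrt a},$$

where $K_2$ is the modified Bessel function of the second kind.

| $a$ | Shannon limit | Best compress-once | Difference |
|---|---|---|---|
| 0.5 | 0.508 | 0.587 | 0.6 dB |
| 2 | 0.139 | 0.226 | 2.1 dB |
| 8 | $5.93\cdot10^{-3}$ | $2.33\cdot10^{-2}$ | 5.9 dB |
| 18 | $1.86\cdot10^{-4}$ | $1.96\cdot10^{-3}$ | 10.2 dB |

The decay exponents are $2\sqrt{2a}$ and $2\sqrt a$, so the ratio is unbounded as $a$ grows.

## V. Concluding Remarks

For refinable sources and long blocks, optimal memory management needs neither statistics nor forecasts, and its performance is given by (2). Under (A1)–(A3), the inverse-square memory bound of [1] holds for all codes, but the architecture behind it can miss the limit by a factor of at least six.

We have not evaluated the infimum over energy policies in (3) at general finite sizes, nor found the exact constant for $\tau>0$. The exact limit for non-refinable sources is also open. Finally, marginal layers may wait a long time, so decoding deadlines would change the problem.

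## Appendix

### Proof of Proposition 1

Call rates $R_1,\dots,R_n\ge0$ *admissible* if

$$\sum_{k=i}^jR_k\le A+\sum_{k=i+1}^jg_k\qquad(1\le i\le j\le n).\tag{6}$$

Integrating $-D_k'$ by level sets gives

$$D_k(R)=D_k(\infty)+\int_0^\infty[r_k(\theta)-R]^+\,d\theta.\tag{7}$$

**Lemma 1.** *Admissible rates satisfy $\sum_kD_k(R_k)\ge n\Phi_n$.*

*Proof.* Fix $\theta$. Cut time into pieces, starting a new piece at every slot $i$ with $X_i^\theta\le g_i$. Slot 1 is such a slot. Consider a piece that starts at $i$ and contains an overflow, and let $j$ be its last overflow slot. By (1),

$$A=X^\theta_{j+1}=\sum_{k=i}^j\big(r_k(\theta)-O^\theta_k\big)-\sum_{k=i+1}^jg_k .$$

Together with (6), this gives $\sum_{k=i}^jO_k^\theta\le\sum_{k=i}^j(r_k(\theta)-R_k)$. Summing over the pieces yields $\sum_kO_k^\theta\le\sum_k[r_k(\theta)-R_k]^+$. Now integrate over $\theta$ and use (7). ∎

Fix the states and the allocations. Reveal any randomization to the receiver and condition on it. Let $Y_k$ be the channel output of slot $k$, let $Z=(Y^n,S_{n+1})$, and define

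$$R_k=\tfrac1M\,I(U_k;Z\mid U^{k-1}).$$

The blocks are independent, so $MR_k\ge I(U_k;Z)$. By the converse of the rate-distortion theorem, block $k$ has distortion at least $D_k(R_k)$.

Given $(Y^j,S_{j+1})$, the variable $Z$ is generated from later blocks and later channel noise. Hence $U^j\to(Y^j,S_{j+1})\to Z$ is a Markov chain, and

$$M\sum_{k=i}^jR_k\le I(U_i^j;Y^j,S_{j+1}\mid U^{i-1})\le MA+\sum_{k=1}^jI(U_i^j;Y_k\mid Y^{k-1},U^{i-1}).$$

The terms with $k\le i$ vanish, because $U_i^j$ is independent of $(U^{i-1},Y^i)$. Each remaining term is at most $Mg_k$, by the converse for a memoryless channel with feedback and an input cost. The rates $R_k$ are therefore admissible, and Lemma 1 applies. ∎

### Proof of Proposition 2

Layers of value above $\theta$ outrank all others. They are sent first and discarded last, so their total stored width obeys (1). Truncating the strings at length $A$ does not affect this recursion.

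Within one block, rank decreases with position. The layers of block $k$ that reach the receiver thus form a prefix $[0,R_k)$. Counting the delivered layers of value above $\theta$ in two ways,

$$\sum_k\min\{R_k,r_k(\theta)\}=\sum_k\min\{g_k,X_k^\theta\}+X^\theta_{n+1}=\sum_k\big(r_k(\theta)-O_k^\theta\big).$$

So $\sum_k[r_k(\theta)-R_k]^+=\sum_kO_k^\theta$ for every $\theta$, and (7) gives $\sum_kD_k(R_k)=n\Phi_n$.

To implement the code, fix $\eta>0$ and put $c=(1-\eta)/\ln2$. Represent the layers $[\alpha,\beta)$ of a block by the bits $\lfloor cM\alpha\rfloor+1,\dots,\lfloor cM\beta\rfloor$ of its embedded string. Every transmission and every memory content consists of at most $n$ such intervals. Their endpoints are functions of the past states, so no labels are needed.

For large $M$ the memory constraint holds, and each nonempty transmission has rate below capacity. We use channel codes whose maximal error probability tends to zero. Errors then add $o(1)$ to the distortion, provided that Gaussian reconstructions are confined to a ball of bounded power. The distortion is therefore at most $n^{-1}\sum_kD_k((1-\eta)R_k)+o(1)$.

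There are finitely many state sequences, so we may let $\eta\to0$ slowly with $M$. Together with Proposition 1, this proves both claims.

Finally, withholding $S_{n+1}$ shortens the prefixes by a total of at most $A$. By convexity, $D_k(R-x)-D_k(R)\le D_k(0)-D_k(x)$. This is $O(\sqrt x)$, by Pinsker's inequality or by the Gaussian formula. The average loss is thus $O(\sqrt{A/n})$. ∎

### Proof of Corollary 1

We may assume that the competing sensor never spends more than $c(H_k)$. Fix a starting slot. For either sensor, let $T_k$ be the energy spent from that slot through slot $k-1$, and let $F_k=T_k+E_k$. Then

$$T_{k+1}\le\min\{F_k,\;T_k+c(H_k)\},\qquad F_{k+1}=\min\{T_{k+1}+B,\;F_k+E_{\mathrm h,k}\},$$

with equality in the first relation for our sensor.

These maps are monotone and commute with adding a constant. Initially the competitor's $T$ and $F$ exceed ours by at most $B$, so this stays true. Its total capacity over any interval therefore exceeds ours by at most $\gamma B$.

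It follows that its rates from the proof of Proposition 1 are admissible for our capacities with memory $A+\gamma B$. Lemma 1 and Proposition 2 complete the proof. ∎

### Proof of Proposition 3

Sufficiency is Proposition 2. For necessity, let $R_{\max}$ be the least rate with $D(R)=D(\infty)$. The uniqueness assumption makes $D$ strictly convex on $[0,R_{\max}]$. It also makes the optimal test channel $T_R$ unique for $0<R<R_{\max}$. Fix $0\le g_0<A<R_{\max}$ and assume (3).

Cut time into cycles, which start at slot 1 and at each slot with $g_k=A$. Put $\rho_m=g_0+(A-g_0)/m$. By (6) and convexity, the total distortion of a cycle of length $m$ is at least $mD(\rho_m)$. Call the difference the *excess* of the cycle.

Giving every block the rate $\rho_m$ of its cycle is admissible. Indeed, if $[i,j]$ meets $\ell$ cycles, then

$$\sum_{k=i}^j(R_k-g_0)\le\ell(A-g_0)=A-g_0+\sum_{k=i+1}^j(g_k-g_0).$$

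By Lemma 1, $n\Phi_n$ is at most the sum of $mD(\rho_m)$ over the cycles. So for every $\varepsilon>0$, (3) provides a code with $n\ge4$ whose expected total excess is at most $\varepsilon n$.

By averaging, there are a slot $i\le n-2$ and a history $\omega^i$ with $g_i=A$, given which the cycle starting at $i$ has expected excess at most $4\varepsilon$. This cycle has length 1 with probability $1/2$ and length 2 with probability $1/4$. Hence the history has two continuations with the following properties.

- On the first, the cycle has length 1, and the reconstruction $\hat U'$ of $U_i$ has distortion at most $D(A)+8\varepsilon$.
- On the second, the cycle has length 2 and total distortion at most $2D(\rho_2)+16\varepsilon$, while $R_i+R_{i+1}\le2\rho_2$.

As $\varepsilon\to0$, strict convexity forces $R_i\to\rho_2$ on the second continuation. Its reconstruction $\hat U''$ of $U_i$ therefore has distortion tending to $D(\rho_2)$, with $I(U_i;\hat U'')\le M(\rho_2+o(1))$.

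By causality, $S_{i+1}$ is the same on both continuations. Both reconstructions are functions of $S_{i+1}$ and of the other blocks, which are independent of $U_i$. Thus $I(U_i;\hat U',\hat U'')\le MA$.

Pick a uniformly random sample of the block, and pass to a convergent subsequence of joint laws as $\varepsilon\to0$. We obtain $(U,V',V'')$ with

$$I(U;V'')\le\rho_2,\quad I(U;V',V'')\le A,\quad \mathbb E\,d(U,V'')=D(\rho_2),\quad\mathbb E\,d(U,V')=D(A).$$

The last equality forces $I(U;V')=A$, so $U\to V'\to V''$ is a Markov chain. In other words, $T_{\rho_2}$ is a degraded version of $T_A$.

As $g_0$ varies, $\rho_2$ covers $[A/2,A)$. By composition, $T_{R'}$ is a degraded version of $T_R$ whenever $0<R'<R<R_{\max}$. By compactness, the same holds with $T_R$ replaced by a limit point as $R\uparrow R_{\max}$, and this limit point is optimal at all rates $R\ge R_{\max}$. Chaining the degradations gives the variables $V_1,\dots,V_\ell$ required for refinability. ∎

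### Proof of Proposition 4

For each $A$, choose a horizon $n\ge e^{A^2}$ at which the optimum under study is within $A^{-3}$ of its upper limit. Write $\langle Y\rangle=n^{-1}\sum_k\mathbb E\,Y_k$. All telescoping sums below contribute at most $e^{O(A)}/n$ to such averages, and we omit them.

Let $z_k=(E_k,\omega_k)$. Let $\mathcal T\varphi(z,e)$ be the expected value of $\varphi(z_{k+1})$ when $z_k=z$ and energy $e$ is spent. By irreducibility, every function $a(\omega)$ can be written as $\mathbb E\,a+\hat a-\mathcal T\hat a$, where $\hat a(\omega)$ depends linearly on $a$.

We will repeatedly use summation by parts. Let $x_k$ be a bounded function of $\omega^k$ with $\langle|x_{k+1}-x_k|\rangle\to0$. For Lipschitz $F$ and bounded $\varphi$,

$$\langle F(x)(\varphi-\mathcal T\varphi)\rangle=\langle(F(x_{k+1})-F(x_k))\,\varphi(z_{k+1})\rangle\to0.\tag{8}$$

In particular,

$$\langle F(x)\,a(\omega)\rangle=\mathbb E[a]\,\langle F(x)\rangle+o(1).\tag{9}$$

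**Lemma 2.** *There is a function $J(z)$, $L$-Lipschitz in $E$ and with oscillation in $\omega$ bounded uniformly in $B$, such that*

$$\Delta(z,e):=C_B+J(z)-g(h,e)-\mathcal TJ(z,e)\ge0 .$$

*Equality holds for exactly one $e=e_B(z)$, which is continuous in $z$.*

*Proof.* Let $J_\alpha$ be the optimal throughput with discount factor $\alpha$. Value iteration preserves concavity, monotonicity and the $L$-Lipschitz property in $E$. For the last of these, a sensor with $x$ less energy spends $[e-x]^+$ in place of $e$.

Spending nothing until the chain moves from $\omega$ to $\omega'$ shows that $J_\alpha(E,\omega')-J_\alpha(E,\omega)$ is at most $\max g$ times the expected hitting time.

By the Arzelà–Ascoli theorem, along some sequence $\alpha\uparrow1$ the normalized functions $J_\alpha$ converge to a concave solution of the average-reward optimality equation. Telescoping identifies its constant as $C_B$. Strict concavity of $g$ makes the maximizer unique, and hence continuous. ∎

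Write $\Delta_k=\Delta(z_k,E_{\mathrm t,k})$. It is bounded uniformly in $B$, and every policy satisfies $\langle g\rangle=C_B-\langle\Delta\rangle$.

In case (ii), also define $\zeta_k=\xi_k-g_k-\gamma(E_{k+1}-E_k)$. Since $e^\circ(h)$ maximizes $g(h,e)-\gamma e$, and $E_{k+1}-E_k\le E_{\mathrm h,k}-E_{\mathrm t,k}$, every policy satisfies

$$\zeta_k\ge0,\qquad\langle\zeta\rangle=C_\infty-C_B+\langle\Delta\rangle.\tag{10}$$

**Lemma 3.** *In case (ii), $0\le C_\infty-C_B=o(1/B)$.*

*Proof.* Nonnegativity follows from (10) with the policy $e_B$. For the upper bound, fix $K$ and request the energy

$$e^\circ(H_k)+\mathbf 1\{H_k=h_0\}\,\frac KB\Big(\frac{E_k}B-\frac12\Big).$$

Spend the smaller of the request and $E_k$. Let $s_k$ be the shortage plus the energy spilled from a full battery. By differentiability at $e^\circ(h_0)$, we have $\zeta_k\le O(s_k)+o(1/B)$.

Put $a=E_{\mathrm h}-e^\circ(H)$ and $x_k=(E_k+\hat a(\omega_k))/B-\frac12$. Then $B(x_{k+1}-x_k)$ is the sum of

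- a bounded martingale difference,
- the drift $-\mathbf 1\{H_k=h_0\}Kx_k/B+O(K/B^2)$, and
- the shortage minus the spill.

Shortage occurs only at $x_k=-\frac12+o(1)$, and spill only at $x_k=\frac12+o(1)$. Expand the telescoping sum of $B^2(x_{k+1}^4-x_k^4)$ and apply (9). This gives

$$\big(\tfrac12-o(1)\big)B\langle s\rangle\le\big\langle c_1x^2-4K\Pr(h_0)\,x^4\big\rangle+o(1)\le c_2/K+o(1),$$

where $c_1,c_2$ do not depend on $K$. By (10), $\limsup B(C_\infty-C_B)=O(1/K)$, and $K$ is arbitrary. ∎

For large $A$ we can now choose $\theta_B\to\theta^\circ$ with $\bar r(\theta_B)=C_B$. Then $\bar D_B=\mathbb E\,D_Q(r_Q(\theta_B))$.

For $\theta$ near $\theta^\circ$, let $\psi^\theta=\widehat{r(\theta)}-J$, shifted to have minimum zero. It satisfies $0\le\psi^\theta\le LB+O(1)$. The martingale differences $\mu^\theta_{k+1}=\psi^\theta(z_{k+1})-\mathcal T\psi^\theta(z_k,E_{\mathrm t,k})$ are bounded uniformly in $B$ and $\theta$. By Lemma 2,

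$$r_k(\theta)-g_k+\psi^\theta(z_{k+1})-\psi^\theta(z_k)=\bar r(\theta)-C_B+\Delta_k+\mu^\theta_{k+1}.\tag{11}$$

We drop the superscript when $\theta=\theta_B$.

**Lemma 4.** *Let $X_k\in[0,A]$ satisfy $X_{k+1}=X_k+r_k(\theta_B)-g_k+u_k$, with $u_k$ a function of $\omega^k$. Put*

$$x_k=(X_k+\psi(z_k))/A,\qquad y_k=u_k+\Delta_k.$$

*Suppose that $\langle\Delta\rangle=O(A^{-2})$ and $\langle y^2\rangle=O(1)$. Then (9) applies to $x$, and for every $p$ that is smooth near $[0,1+\tau]$,*

$$A\langle p(x)y\rangle+\tfrac12\sigma^2\langle p'(x)\rangle=O(\langle y^2\rangle)+o(1).\tag{12}$$

*Proof.* By (11), $A(x_{k+1}-x_k)=\mu_{k+1}+y_k$, so (8) and (9) apply. Take $f$ with $f'=p$, and expand the telescoping sum of $A^2(f(x_{k+1})-f(x_k))$. Since $|y_k|=O(A)$,

$$A\langle p(x)y\rangle+\tfrac12\langle p'(x_k)\mu_{k+1}^2\rangle=O(\langle y^2\rangle)+o(1).$$

It remains to replace $\mu_{k+1}^2$ by $\sigma^2$.

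*Case (i).* Let $s(z,e)$ be the conditional mean of $\mu_{k+1}^2$, which is continuous. By (11), its invariant mean under $e_B$ is $\sigma^2$. The chain under $e_B$ is Feller on a compact space and has a unique invariant law. So the Cesàro averages of the iterates of $s$ converge uniformly to $\sigma^2$.

A function differs from each of these averages by a term $\varphi-\mathcal T\varphi$. Thus for each $\varepsilon>0$ there is a continuous $\varphi$ with $|s-\sigma^2-(\varphi-\mathcal T\varphi)|\le\varepsilon$ whenever $e=e_B(z)$. By compactness, the left side is at most $2\varepsilon+K_\varepsilon\Delta(z,e)$ for all $(z,e)$. Now use (8) and $\langle\Delta\rangle\to0$.

*Case (ii).* Let $G=J-\gamma E-\hat\xi$, shifted so that $|G|=O(B)$. Along the trajectory,

$$G-\mathcal TG=C_\infty-C_B+\Delta_k-\zeta_k.$$

By (10), Lemma 3 and $B=O(A)$, we get $\langle|G-\mathcal TG|\rangle=o(1/B)$. Therefore

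$$\big\langle(G(z_{k+1})-\mathcal TG)^2\big\rangle=\langle G^2-(\mathcal TG)^2\rangle\le2\sup|G|\;\langle|G-\mathcal TG|\rangle\to0 .$$

The level $E_{k+1}$ is known in slot $k$. Hence $\mu_{k+1}$ agrees, up to $o(1)$ in mean square, with the martingale difference of $\widehat{r(\theta^\circ)}-\hat\xi$. The conditional variance of the latter is a function of $\omega_k$ with mean $\sigma^2$. Now use (9). ∎

**Decomposition of the gap.** By (7),

$$D_q(\infty)+\int_0^{\theta}r_q(t)\,dt=D_q(r_q(\theta))+\theta r_q(\theta)=\min_{R\ge0}\,\{D_q(R)+\theta R\}.\tag{13}$$

Flow balance in (1) gives

$$\langle O^\theta\rangle-\langle W^\theta\rangle=\bar r(\theta)-C_B+\langle\Delta\rangle.\tag{14}$$

Insert (14) into (2) for $\theta<\theta_B$ and apply (13). We obtain

$$\mathbb E\,\Phi_n-\bar D_B=\theta_B\langle\Delta\rangle+\int_0^{\theta_B}\langle W^\theta\rangle\,d\theta+\int_{\theta_B}^\infty\langle O^\theta\rangle\,d\theta.\tag{15}$$

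All three terms are nonnegative.

**Levels near $\theta_B$.** Suppose that $\langle\Delta\rangle=O(A^{-2})$. Let $\theta=\theta_B+b/A$ with $b>0$ fixed, and write $\bar O=A\langle O^\theta\rangle$ and $\bar W=A\langle W^\theta\rangle$. By (14), $\bar W-\bar O=\kappa b+o(1)$.

Apply Lemma 4 to the queue at level $\theta$, for which

$$u_k=b\,r_{Q_k}'(\theta^\circ)/A+o(1/A)+W_k^\theta-O_k^\theta .$$

Take $p(x)=e^{ax}$ with $a=2\kappa b/\sigma^2$. By (9), the term $-\kappa b\langle p\rangle$ arising from $u_k$ cancels $\frac12\sigma^2\langle p'\rangle$. What remains of (12) is

$$A\langle e^{ax}W^\theta\rangle=A\langle e^{ax}O^\theta\rangle+o(1+\bar W+\bar O).$$

Up to $o(1)$, capacity is wasted only when $x\in[0,\tau]$, and overflow occurs only when $x\in[1,1+\tau]$. Hence

$$e^{a(1-\tau)}\bar O-o(1+\bar O)\le\bar W\le e^{a(1+\tau)}\bar O+o(1+\bar O).$$

Define $F_\ell(b)=\kappa|b|\big/\big(e^{2\kappa|b|\ell/\sigma^2}-1\big)$. Substituting $\bar W=\bar O+\kappa b+o(1)$ gives

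$$\liminf\bar O\ge F_{1+\tau}(b),\qquad\limsup\bar O\le F_{1-\tau}(b)\quad\text{if }\tau<1.\tag{16}$$

For $b<0$ the same argument gives (16) with $\bar W$ in place of $\bar O$. Since $\int_0^\infty t\,dt/(e^t-1)=\pi^2/6$,

$$\int_{-\infty}^\infty F_\ell(b)\,db=\Gamma/\ell^2 .\tag{17}$$

**Lower bound for all codes.** It suffices to consider sequences of policies along which (15) is $O(A^{-2})$. These have $\langle\Delta\rangle=O(A^{-2})$. Proposition 1, (15)–(17) and Fatou's lemma then give the first part of (4).

**Upper bound.** Use the policy $e_B$, so that $\Delta=0$, and assume $\tau<1$. To pass to the limit in (15), we need to control the levels far from $\theta_B$.

Fix a small $\eta>0$. For $\theta_B<\theta\le\theta_B+\eta$, the drift $\delta=C_B-\bar r(\theta)$ is comparable to $\theta-\theta_B$. By (11), $Z_k=X_k^\theta+\psi^\theta(z_k)$ has increments $\mu^\theta_{k+1}-\delta+W_k^\theta-O_k^\theta$.

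Take $\lambda=c\delta$ with a small constant $c$. Hoeffding's lemma gives $\mathbb E[e^{\lambda\mu^\theta_{k+1}}\mid\omega^k]\le e^{\lambda\delta/2}$. For large $A$, waste and overflow never occur in the same slot. Telescoping $e^{\lambda Z_k}$ therefore yields

$$(e^{\lambda\delta/2}-1)\langle e^{\lambda Z}\rangle+\langle e^{\lambda Z}(1-e^{-\lambda O^\theta})\rangle\le\langle e^{\lambda Z}(e^{\lambda W^\theta}-1)\rangle.\tag{18}$$

At an overflow $Z\ge A-O(1)$, and when capacity is wasted $Z\le LB+O(1)$. So $\langle O^\theta\rangle=O(e^{-\lambda(A-LB)})\langle W^\theta\rangle$. Combining this with (14), there are constants $K,c'>0$ such that

$$\langle O^\theta\rangle=O\big(\delta e^{-c'\delta A}\big)\qquad\text{for }K/A\le\theta-\theta_B\le\eta .$$

The same argument with $e^{-\lambda Z}$ bounds $\langle W^\theta\rangle$ for $K/A\le\theta_B-\theta\le\eta$.

The remaining levels are handled by monotonicity, since $O_k^\theta$ is non-increasing and $W_k^\theta$ is non-decreasing in $\theta$.

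- For $|\theta-\theta_B|\le K/A$, the bounds at $\theta_B\pm K/A$ and (14) show that both integrands in (15) are $O(1/A)$.
- For $\theta<\theta_B-\eta$, we have $\langle W^\theta\rangle\le\langle W^{\theta_B-\eta}\rangle$, which is exponentially small in $A$.
- With $\theta_1=\theta_B+\eta$, we have $\int_{\theta_1}^\infty O_k^\theta\,d\theta\le D_{\max}\mathbf 1\{O_k^{\theta_1}>0\}$. The first term of (18) shows that this event has exponentially small frequency.

Dominated convergence, (16) and (17) now bound the upper limit of $A^2$ times (15) by $\Gamma/(1-\tau)^2$. Proposition 2 gives (5).

**Lower bound for compress-once policies.** Write $R_k=r_k(\theta_B)+v_k$, let $W_k$ be the wasted capacity, and define

$$\Lambda_q(v)=D_q(r_q(\theta_B)+v)-D_q(r_q(\theta_B))+\theta_Bv\ \ge0 .$$

Flow balance gives $\langle v\rangle=-\langle\Delta+W\rangle$. The gap to $\bar D_B$ therefore equals $\langle\Lambda\rangle+\theta_B\langle\Delta+W\rangle$, and we may assume that it is $O(A^{-2})$. By (13), for all feasible $v$ and small $\varepsilon$ of either sign,

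$$\Lambda_q(v)+\varepsilon v\ge\int_{\theta_B}^{\theta_B+\varepsilon}\big(r_q(t)-r_q(\theta_B)\big)\,dt.\tag{19}$$

Taking $\varepsilon=\pm1/A$ shows that $\langle|v|\rangle=O(1/A)$. Taking $|\varepsilon|$ small and fixed shows that $|v|=O(\Lambda_q(v))$ once $|v|$ exceeds a constant. Since $|v_k|=O(A)$, these two facts give $\langle v^2\rangle=O(1/A)$.

Lemma 4 thus applies with $u=v+W$ and $\langle y^2\rangle\to0$. It gives

$$A\langle p(x)v\rangle=-\tfrac12\sigma^2\langle p'(x)\rangle+o(1).$$

Now use (19) with $\varepsilon=p(x_k)/A$. Its right side is $r_q'(\theta^\circ)\,p(x_k)^2/(2A^2)+o(A^{-2})$. With (9), we obtain

$$A^2\langle\Lambda\rangle\ge\tfrac12\big\langle\sigma^2p'(x)-\kappa\,p(x)^2\big\rangle-o(1).$$

For $0<\beta<\pi/(1+\tau)$, choose

$$p(x)=\frac{\sigma^2\beta}{\kappa}\tan\Big(\beta\Big(x-\frac{1+\tau}2\Big)\Big).$$

This function is smooth near $[0,1+\tau]$, and $\sigma^2p'-\kappa p^2$ equals the constant $\sigma^4\beta^2/\kappa$. Letting $\beta\uparrow\pi/(1+\tau)$ gives the lower bound

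$$\frac{\pi^2\sigma^4}{2\kappa(1+\tau)^2}=\frac{6\,\Gamma}{(1+\tau)^2},$$

which is the second part of (4). ∎
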